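# A Short Convergence Proof for Heterogeneous Client Sampling in Multi-Model Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-model federated learning (MMFL), one pool of clients trains several models, and a server samples which clients work on each. Zhang et al. (2025) bound the mean squared error of this scheme under arbitrary sampling probabilities, through a long argument that follows a virtual global model across every local step. We give a one-page proof that treats a whole round as one approximate gradient step. It keeps their learning rate, improves their constants, and needs no smoothness, heterogeneity constants, or independence between clients. We obtain their inequality exactly as printed after an explicit number of rounds, and in every round after two corrections. Two-client examples show that neither correction can be omitted.

## 1 Introduction

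A federated learning (FL) server can usually contact only some of its clients in a round. It therefore samples them and reweights their updates to avoid bias. When several models compete for clients with different capacities, these weights can be very uneven, and their sum changes from round to round.

Zhang, Gong, Li, Siew, Joe-Wong and El-Azouzi [1] analyze this setting. Their main result, Theorem 1 of [1], is an explicit $O(1/\tau)$ bound on the squared distance to the optimum after $\tau$ rounds. Its proof uses three lemmas and well over a hundred displayed lines. Our aim is to **derive the bound directly from convexity and one telescoping sum**.

### 1.1 Challenges in the Analysis

**Weights that do not sum to one.** The virtual model of [1] is not a convex combination of the local models. Bounding its distance to them, and then passing from local steps back to rounds, takes much of the original proof.

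**A learning rate that depends on the sample.** The learning rate in [1] contains an offset that depends on the sampled weights, so the update is generally biased. The original proof treats this offset as a constant.

**A gap between the statement and its induction.** The stated bound contains the maximum of an initial error and an accumulated error. The final induction in [1] uses an identity that holds for their sum but can fail for their maximum.

### 1.2 Our Contributions

After discussing earlier work in Section 2, we present three results.

1. We give a **three-step proof of convergence** that covers both constant and sample-dependent offsets (Theorem 1, Section 3). It uses no virtual model and no external lemma.
2. We **recover the bound of [1]** (Corollary 2, Section 3). The form used in its induction holds in every round, with half the accumulated error. The printed form holds from round $\max\{96L/(\mu K),12/\theta\}$ onward.
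3. We show that **the printed form can fail in earlier rounds**, for two separate reasons (Proposition 3, Section 4).

Section 5 concludes. Complete proofs are in the Supplementary Material (Section 6).

## 2 Related Work

**Virtual-Sequence Analyses.** Stich [2] and Li et al. [3] study local stochastic gradient descent (SGD) through an averaged model defined at every local step. Ruan et al. [4] extend the method to general random aggregation weights, and their result is the closest predecessor of [1]. We know of no other proof of the theorem in [1]. Fraboni et al. [5] also study the variance of the aggregation weights and of their sum.

**Round-Level Analyses.** Karimireddy et al. [6] expand the squared distance once per round, as we do. Related analyses treat nonuniform sampling [7] and, for other algorithms, strong convexity of the global objective alone [8]. The argument of [6] avoids bounded gradients. In exchange, it needs a smooth three-point inequality, a separation of mean and variance, and a recursive drift lemma. It also requires $K\eta L=O(1)$, which the schedule of [1] does not ensure. Under the gradient bound assumed in [1], convexity and the triangle inequality replace these steps. Rahimi and Kalogerias [9] also dispense with smoothness, proving an $O(1/\sqrt T)$ rate for convex losses with weights that sum to one.

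**Techniques We Borrow.** A gradient at a nearby point is an approximate subgradient. This observation, our Eq. (8), is classical in the study of incremental methods by Nedić and Bertsekas [10, 11]. Comparing a correlated learning rate with an uncorrelated surrogate is an idea from the analysis of AdaGrad [12]. Telescoping with polynomial weights is standard for strongly convex SGD [13]. Our contribution is to show that these tools suffice for the schedule and constants of [1].

## 3 System Model

The theorem concerns one model at a time, so we fix a model and drop its index.

### 3.1 Problem Formulation

Client $i$ has a differentiable objective $f_i$, a share $d_i$ of the data, and $B_i$ processors. Let $\mathcal V$ be the set of processors. For $v=(i,b)\in\mathcal V$, put $f_v=f_i$ and $a_v=d_i/B_i$. Then $\sum_v a_v=1$, and the objective is

$$F=\sum_v a_vf_v .$$

We write $w^*$ for its minimizer, $w^\tau$ for the global model at the start of round $\tau=0,1,\dots$, and

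$$D_\tau=\mathbb E\|w^\tau-w^*\|^2 .$$

### 3.2 MMFL Training Procedure

**Allocation:** Given the history, processor $v$ is selected with probability $p_v^\tau$. This probability may depend on the history, for instance through the current losses. Define

$$X_v^\tau=\frac{a_v}{p_v^\tau}\,\mathbf 1\{v\text{ is selected}\},\qquad H_\tau=\sum_vX_v^\tau .$$

Given the history, $X_v^\tau$ has mean $a_v$ and $H_\tau$ has mean $1$.

**Local Training:** A selected processor starts from $y_{v,0}=w^\tau$ and takes $K\ge1$ steps $y_{v,t+1}=y_{v,t}-\eta_\tau g_{v,t}$. Each $g_{v,t}$ is computed on a fresh mini-batch and has conditional mean $\nabla f_v(y_{v,t})$.

**Aggregation:** The server sets

$$w^{\tau+1}=w^\tau-\eta_\tau U_\tau,\qquad U_\tau=\sum_vX_v^\tau\sum_{t=0}^{K-1}g_{v,t}. \tag{1}$$

### 3.3 Convergence Analysis

Each of the following assumptions is implied by those of [1].

**Assumption 1 (Convexity).** Every $f_v$ is convex, and $F$ is $\mu$-strongly convex.

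**Assumption 2 (Bounded gradients).** For every $v$, the mini-batch gradient satisfies $\mathbb E_\xi\|\nabla f_v(y,\xi)\|^2\le\bar\sigma^2$ whenever $y$ is a global model or a point where $v$ computes a gradient.

**Assumption 3 (Lower-bounded probability).** All $p_v^\tau$ are at least $\theta>0$. In particular, $H_\tau\le1/\theta$.

**Remark 1 (Where gradients are bounded).** No strongly convex function has bounded gradients on all of $\mathbb R^d$ [14], so a global bound would make the theorem of [1] vacuous. As in [3, 4], we impose the bound along the iterates.

The learning rate is

$$\eta_\tau=\frac{16}{\mu\,((\tau+1)K+\gamma_\tau)}, \tag{2}$$

where the offset $\gamma_\tau$ is determined by the history and the current allocation.

**Theorem 1 (Convergence).** *Let Assumptions 1–3 hold, and suppose that $\gamma\le\gamma_\tau\le\gamma+4KH_\tau$ in every round, for a constant $\gamma>0$. Then, for all $\tau\ge0$,*

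$$D_\tau\le\Big(\frac{\gamma}{\tau K+\gamma}\Big)^{16}D_0+\frac{(16/\mu)^2}{(\tau K+\gamma)^2}\sum_{j<\tau}c_j, \tag{3}$$

*where $c_j=\bar\sigma^2\big(2K(K-1)+\tfrac32K^2\,\mathbb EH_j^2\big)$.*

We now recall the statement in [1]. There, each $f_v$ is also $L$-smooth and $\mu$-strongly convex, with mini-batch variance at most $\sigma_v^2$. Put $\Gamma_v=f_v(w^*)-\min f_v$. Positive constants $e_w$ and $e_f$ are lower bounds for $\|w^*-\arg\min f_v\|$ and $\|\nabla f_v(w^\tau)\|$, respectively. The offset is

$$\gamma_\tau=\max\{32L/\mu,\;4KH_\tau\}, \tag{4}$$

and the stated bound is

$$D_\tau\le\frac{V_\tau}{(\tau K+\gamma_\tau)^2},\qquad V_\tau=\max\Big\{\gamma_\tau^2D_0,\;\Big(\frac{16}\mu\Big)^2\sum_{j<\tau}z_j\Big\}. \tag{5}$$

Here $z_\tau=\mathbb E[Z_g^\tau+Z_l^\tau+Z_p^\tau]$, with

$$\begin{aligned}
Z_g^\tau&=K\sum_v\frac{a_v^2\sigma_v^2}{p_v^\tau}+4LK\sum_va_v\Gamma_v+\Big(\max_v\frac1{a_v}\Big)\sum_v\frac{a_v^2}{p_v^\tau}\sum_{t=0}^{K-1}\|\nabla f_v(y_{v,t})\|^2,\\
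Z_l^\tau&=\frac{2K^3\bar\sigma^2|\mathcal V|}{e_w^2e_f^2\theta}\sum_v(X_v^\tau-a_v)^2f_v(w^\tau)^2,\\
Z_p^\tau&=\Big(\frac2\theta+K\Big(2+\frac\mu{2L}\Big)\Big)K^2\bar\sigma^2+\frac{2K^3\bar\sigma^2}{\theta}(H_\tau-1)^2 .
\end{aligned}$$

The induction in [1] holds the offset constant and uses $V_{\tau+1}=V_\tau+(16/\mu)^2z_\tau$. The numerator that it works with is therefore

$$V_\tau^+=\gamma_\tau^2D_0+\Big(\frac{16}\mu\Big)^2\sum_{j<\tau}z_j. \tag{6}$$

**Corollary 2 (The bound of Zhang et al.).** *In the setting of [1], use either the offset (4) with $\gamma=32L/\mu$, or any constant offset $\gamma_\tau=\gamma>0$.*

*(a) In every round,*

$$D_\tau\le\frac{\gamma^2D_0+\frac12(16/\mu)^2\sum_{j<\tau}z_j}{(\tau K+\gamma)^2}. \tag{7}$$

*(b) Inequality (5) holds as printed whenever $\tau K\ge3\gamma_\tau$. For the offset (4), it thus holds for every allocation once $\tau\ge\max\{96L/(\mu K),\,12/\theta\}$.*

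*(c) In every round, $D_\tau\le\mathbb E\big[V_\tau^+/(\tau K+\gamma_\tau)^2\big]$.*

**Remark 2 (Rate).** Since $\mathbb EH_j^2\le1/\theta$, the second term of (3) is at most $896\,\bar\sigma^2/(\mu^2\theta\tau)$ for $\tau\ge1$, uniformly in $K$.

**Interpretation:** The first part of $c_j$ pays for local drift. The second pays for the length of the global step and for the bias of the learning rate. Both are of order $K^2$, whereas $Z_p^j$ is of order $K^3$. The corollary uses only the nonnegativity of $Z_g^j$ and $Z_l^j$, so it remains true when both terms are deleted.

## 4 The Printed Bound in Early Rounds

Corollary 2(c) changes (5) in two ways: it replaces the maximum by a sum, and it averages the random right-hand side. Both changes are needed for a statement about all rounds.

**Proposition 3 (Necessity of the corrections).** *There are two-client instances that satisfy all hypotheses of [1], read as in Remark 1, and use the schedule (2), (4), such that:*

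*(a) in the first, $\gamma_\tau$ is constant and $D_1>V_1/(K+\gamma_1)^2$;*

*(b) in the second, $D_1>V_1^+/(K+\gamma_1)^2$ with positive probability.*

## 5 Conclusion

Convergence of MMFL under heterogeneous sampling follows from a single estimate per round. The argument handles the sample-dependent learning rate of [1] and confirms its rate under weaker assumptions. The printed bound needs correction only during an explicit initial period.

## References

[1] H. Zhang, Z. Gong, Z. Li, M. Siew, C. Joe-Wong, R. El-Azouzi. Towards optimal heterogeneous client sampling in multi-model federated learning. arXiv:2504.05138, 2025.

[2] S. U. Stich. Local SGD converges fast and communicates little. ICLR, 2019.

[3] X. Li, K. Huang, W. Yang, S. Wang, Z. Zhang. On the convergence of FedAvg on non-IID data. ICLR, 2020.

[4] Y. Ruan, X. Zhang, S.-C. Liang, C. Joe-Wong. Towards flexible device participation in federated learning. AISTATS, 2021.

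[5] Y. Fraboni, R. Vidal, L. Kameni, M. Lorenzi. A general theory for client sampling in federated learning. arXiv:2107.12211, 2021.

[6] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[7] W. Chen, S. Horváth, P. Richtárik. Optimal client sampling for federated learning. arXiv:2010.13723, 2020.

[8] S. Dai, M. Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302, 2026.

[9] H. Rahimi, D. Kalogerias. FedeRage: Provably convergent agnostic federated learning under general client drift. arXiv:2609.21057, 2026.

[10] A. Nedić, D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. SIAM J. Optim. 12(1):109–138, 2001.

[11] D. P. Bertsekas. Incremental gradient, subgradient, and proximal methods for convex optimization: A survey. arXiv:1507.01030.

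[12] R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. ICML, 2019.

[13] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[14] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, M. Takáč. SGD and Hogwild! convergence without the bounded gradients assumption. ICML, 2018.

## 6 Supplementary Material

### 6.1 Proof of Theorem 1

Put $n_\tau=\tau K+\gamma$. Fix a round $\tau$ and omit its index from $w,\eta,X_v,H,U$. Write $r=\|w-w^*\|$ and $\delta_v=f_v(w)-f_v(w^*)$. By Jensen's inequality, $\|\nabla f_v\|\le\bar\sigma$ at every point covered by Assumption 2.

**1. Bounding one round.** Let $y=y_{v,t}$ with $t<K$. Two applications of convexity give

$$\begin{aligned}
\delta_v&\le\langle\nabla f_v(w),w-y\rangle+\langle\nabla f_v(y),y-w^*\rangle\\
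&\le\langle\nabla f_v(y),w-w^*\rangle+2\bar\sigma\|w-y\|.
\end{aligned} \tag{8}$$

Let $\mathbb E_\xi$ denote expectation given the history and the allocation, which fix $w$, $\eta$ and all $X_v$. The triangle inequality, in $L^1$ and in $L^2$, gives

$$\mathbb E_\xi\|w-y_{v,t}\|\le t\eta\bar\sigma,\qquad\mathbb E_\xi\|U\|^2\le(KH\bar\sigma)^2 .$$

Hence (8) implies $\mathbb E_\xi\langle g_{v,t},w-w^*\rangle\ge\delta_v-2t\eta\bar\sigma^2$. Expanding the square using (1), we get

$$\mathbb E_\xi\|w^{\tau+1}-w^*\|^2\le r^2-2K\eta\sum_vX_v\delta_v+\eta^2\bar\sigma^2\big(2K(K-1)H+K^2H^2\big). \tag{9}$$

**2. Averaging over the allocation.** Compare $\eta$ with the deterministic rate $\bar\eta=16/(\mu n_{\tau+1})$. The condition on $\gamma_\tau$ gives

$$0\le\bar\eta-\eta=\eta\bar\eta\,\frac{\mu(\gamma_\tau-\gamma)}{16}\le\frac{\bar\eta^2\mu KH}{4}.$$

Strong convexity gives

$$\mu r\le\|\nabla F(w)\|\le\bar\sigma, \tag{10}$$

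so $\delta_v\le\langle\nabla f_v(w),w-w^*\rangle\le\bar\sigma^2/\mu$. Therefore

$$2K(\bar\eta-\eta)\sum_vX_v\delta_v\le\tfrac12\bar\eta^2\bar\sigma^2K^2H^2 .$$

Thus (9) remains true with $\bar\eta$ in place of $\eta$ and $\frac32K^2H^2$ in place of $K^2H^2$. Given the history, $H$ has mean $1$ and $\sum_vX_v\delta_v$ has mean $F(w)-F(w^*)\ge\mu r^2/2$. Taking total expectations yields

$$D_{\tau+1}\le(1-\mu K\bar\eta)D_\tau+\bar\eta^2c_\tau. \tag{11}$$

**3. Summing over rounds.** By Bernoulli's inequality,

$$1-\mu K\bar\eta=1-\frac{16K}{n_{\tau+1}}\le\Big(1-\frac K{n_{\tau+1}}\Big)^{16}=\Big(\frac{n_\tau}{n_{\tau+1}}\Big)^{16}.$$

So (11) gives, for every $j\ge0$,

$$n_{j+1}^{16}D_{j+1}\le n_j^{16}D_j+(16/\mu)^2\,n_{j+1}^{14}\,c_j .$$

Sum over $j<\tau$, use $n_{j+1}\le n_\tau$ in the last term, and divide by $n_\tau^{16}$. This is (3). ∎

### 6.2 Proof of Corollary 2

Both choices of offset satisfy the condition of Theorem 1. All claims are immediate for $\tau=0$, so let $\tau\ge1$. For $x>0$, define

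$$I(x)=\frac{x^2D_0}{(\tau K+x)^2},\qquad J(x)=\frac{(16/\mu)^2\sum_{j<\tau}z_j}{(\tau K+x)^2}.$$

The function $I$ is nondecreasing, and $J$ is nonincreasing and convex.

**(a)** Since $\mathbb EH_j=1$ and $0\le H_j\le1/\theta$, we have $1\le\mathbb EH_j^2=1+\operatorname{Var}H_j\le1/\theta$. Also $2K(K-1)\le K^2(K-1)$ for integers $K\ge1$. Hence

$$c_j\le K^2\bar\sigma^2(1+K)\,\mathbb EH_j^2\le K^2\bar\sigma^2\Big(\frac1\theta+K+K\operatorname{Var}H_j\Big)\le\tfrac12\mathbb EZ_p^j\le\tfrac12z_j .$$

Theorem 1 now gives

$$D_\tau\le(\gamma/n_\tau)^{14}I(\gamma)+\tfrac12J(\gamma), \tag{12}$$

which implies (7).

**(b)** If $\tau K\ge3\gamma_\tau$, then $\gamma/n_\tau\le1/4$ and $J(\gamma)\le(4/3)^2J(\gamma_\tau)$. By (12),

$$D_\tau\le\big(4^{-14}+\tfrac89\big)\max\{I(\gamma_\tau),J(\gamma_\tau)\}\le\frac{V_\tau}{(\tau K+\gamma_\tau)^2}.$$

The last assertion of (b) follows from $\gamma_\tau\le\max\{32L/\mu,4K/\theta\}$.

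**(c)** Since $\mathbb E\gamma_\tau\le\gamma+4K$, monotonicity and Jensen's inequality give

$$\mathbb E[I(\gamma_\tau)+J(\gamma_\tau)]\ge I(\gamma)+J(\gamma+4K).$$

If $n_\tau\ge10K$, then $J(\gamma+4K)\ge J(\gamma)/1.4^2\ge J(\gamma)/2$, and (12) applies. Otherwise $n_\tau+4K<14K$. Using $z_0\ge4K^2\bar\sigma^2$ and (10), we get

$$J(\gamma+4K)\ge\frac{1024}{196}\cdot\frac{\bar\sigma^2}{\mu^2}\ge D_\tau. \qquad ∎$$

### 6.3 Proof of Proposition 3

Take $K=1$ and two clients $v\in\{-1,1\}$, each with one processor and $a_v=\frac12$. Each client holds two datapoints $\xi=\pm1$ and independently draws one of them uniformly. At $w=(x,u)\in\mathbb R^2$, its loss is

$$\tfrac12(x-\xi)^2+15\,(u-v/30)^2,$$

with gradient $(x-\xi,\,30u-v)$. Then $\mu=1$, $L=30$, $w^*=0$, $\sigma_v=1$, $\Gamma_v=1/60$ and $e_w=1/30$.

In both examples, $w^0=(x_0,0)$ and both clients are selected with probability $1$ in round $0$. Thus $\gamma_0=960$, $\eta_0=16/961$ and $Z_l^0=0$. The average of the two sampled datapoints has mean $0$ and variance $\frac12$, so

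$$D_1=\frac{(945\,x_0)^2+128}{961^2}. \tag{13}$$

**(a)** Let $x_0=1/15$ and select both clients in every round, so that $\theta=1$ and $\gamma_\tau=960$. The global models stay in $[-1,1]\times\{0\}$, where $\bar\sigma^2=3$ and $e_f=1$ are valid. We compute

$$z_0=\Big(\frac12+2+\frac{226}{225}\Big)+3\Big(4+\frac1{60}\Big)<16 .$$

Hence $V_1=\max\{64^2,\,256z_0\}=4096$. But (13) gives $(K+\gamma_1)^2D_1=63^2+128=4097$.

**(b)** Let $x_0=0$ and train for two rounds. In round $1$, select each client independently with probability $\theta\le1/480$.

We first check the hypotheses. The mini-batch gradients at $w^1$ have norm at most $\sqrt5$, and $\eta_1H_1\le4$. All three global models therefore have norm at most $1+4\sqrt5$, and $\bar\sigma$ can be chosen independently of $\theta$. Their second coordinates lie in $\{0,\pm4/(1+\theta)\}$, so $e_f=1$ is still valid.

It follows that $z_0=O(1/\theta)$ as $\theta\to0$. With probability $\theta^2$, both clients are selected in round $1$. In that event $\gamma_1=4/\theta$, and

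$$\frac{V_1^+}{(K+\gamma_1)^2}=\frac{256\,z_0}{(1+4/\theta)^2}=O(\theta).$$

By (13), $D_1=128/961^2$ does not depend on $\theta$. The claim follows for sufficiently small $\theta$. ∎
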